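# Asymptotically optimal wavelet thresholds for sparse signals in unknown, dependent noise with convex concentration

Claude

*Autonomous unpublished manuscript*

**keywords:** Noise reduction, wavelets, thresholding, Generalized Cross Validation, dependent noise

## Abstract

A wavelet threshold must be large enough to stop the noise and small enough to spare the signal. Generalized Cross Validation (GCV) looks for this balance without using the noise variance, but it relies on Gaussian noise. If the coefficients carry Laplace noise, it is not even consistent.

We show that the distribution of the noise, including its dependence, need not be known or estimated. We assume that convex functions of the noise satisfy a Poincaré inequality and a moment bound, at a scale no larger than a given multiple of the noise level. This covers every white log-concave vector, independent bounded noise, and filtered sums of these.

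The method changes one term of GCV. For sparse signals and any orthogonal transform, its error norm is at most $1+O(\log t/t)$ times that of any soft threshold at a large multiple $t$ of the noise level. There is also a remainder, whose mean square does not grow with the number of data. The order $\log t/t$ cannot be improved.

The threshold is asymptotically optimal if the signal becomes sparse, the noise coefficients keep unbounded tails, and the least total error tends to infinity. Under similar conditions, a slightly larger threshold is asymptotically optimal, in probability, for the garrote and the adaptive lasso. For hard thresholding no such method exists.

## 1 Introduction

A wavelet transform collects most of a regular signal in a few coefficients and spreads the noise over all of them. Thresholding exploits this difference. The best threshold depends on the signal and on the far tail of the noise, and the user seldom knows either.

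Most of the theory concerns Gaussian noise. Donoho and Johnstone [7] minimize an unbiased estimate of the risk, and Johnstone and Silverman [15] treat correlated data. Abramovich and collaborators [1] obtain exact minimax constants by controlling the false discovery rate. Jiang and Zhang [14] prove that this last rule matches the best soft threshold for each individual sparse signal, if the noise is independent and Gaussian with known variance $\sigma^2$. To match the best threshold for the *realized* noise, they need a total risk of larger order than $\sigma^2\log N$, where $N$ is the number of data.

Weyrich and Warhola [16] use GCV to dispense with the variance. Jansen, Malfait and Bultheel [13] give an argument for its asymptotic optimality, refined in [12]. Their model allows white noise with an arbitrary density, but their central lemma needs a Gaussian one. They also ask whether the approach extends to other denoising procedures.

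Less is known for other noise. Averkamp and Houdré [2] derive thresholds from a known distribution. Fathi and collaborators [8] bound the bias of Stein's risk estimate and apply this to thresholding in independent, strongly log-concave noise. Comminges and collaborators [6] allow an unknown distribution. They find minimax rates, up to constants, for independent and identically distributed noise. However, a wavelet transform of independent non-Gaussian noise generally has dependent coefficients, whose distribution changes with the resolution level.

In this text we obtain the optimality sought in [13] for unknown and dependent noise. Let $T(\delta)$ be the residual sum of squares at threshold $\delta$, let $n(\delta)$ count the surviving coefficients, and let $L(\delta)$ be the total squared error. For a constant $a$, we solve $\beta^2=a^2T(\beta)/N$ and take
$$\hat\delta=\arg\min_{\delta\ge\beta}\ \big[T(\delta)+\beta\,\delta\,n(\delta)\big].$$
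Suppose that the noise has average variance $\sigma^2$ and concentrates at a scale $\tau$ (Assumption 1). Suppose also that $a$ is a large enough multiple of $\tau/\sigma$, and that the signal is moderately sparse (Assumption 2). Theorem 1 states that, simultaneously for all $t\ge1$,
$$\sqrt{L(\hat\delta)}\le\Big(1+C\,\frac{\log 2t}{t}\Big)\sqrt{L(t\,a\sigma)}+a\sigma Z,\qquad \mathrm EZ^2\le C,$$
with an absolute constant $C$. One value of $a$ serves all white log-concave noise vectors and all orthogonal transforms.

For increasingly sparse signals, and noise coefficients with unbounded tails, it follows that $\mathrm EL(\hat\delta)/\mathrm E\min_\delta L(\delta)\to1$ as soon as $\mathrm E\min_\delta L(\delta)/\sigma^2\to\infty$. Thus the logarithmic condition of [14] disappears as well.

The proof replaces Stein's identity by an inequality: the energy of the noise that passes a threshold is controlled by the *observed* number of survivors, at all thresholds at once. We combine this with the small cost of a slightly excessive soft threshold, which is familiar from the Gaussian theory [14].

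Section 2 states the assumptions and shows how GCV fails. Section 3 proves the inequality just described, and Section 4 studies the error function. Section 5 analyses the new criterion. Section 6 gives the asymptotic results, including those for other shrinking functions. Section 7 contains the lower bounds, and Section 8 the algorithm.

## 2 Notations and problem

### 2.1 The model

We observe $\boldsymbol y=\boldsymbol f+\boldsymbol\varepsilon$ in $\mathbb R^N$, with $\boldsymbol f$ deterministic. An orthogonal matrix $W$ turns this into
$$\boldsymbol w=\boldsymbol v+\boldsymbol\omega .$$
The noise level $\sigma>0$ is defined by $\mathrm E\|\boldsymbol\varepsilon\|^2=N\sigma^2$. Soft thresholding gives $w_{\delta i}=\operatorname{sign}(w_i)(|w_i|-\delta)_+$, with total error
$$L(\delta)=\|\boldsymbol w_\delta-\boldsymbol v\|^2 .$$
The user can compute
$$T(\delta)=\sum_i\min(w_i^2,\delta^2),\qquad n(\delta)=\#\{i:|w_i|>\delta\},\qquad GCV(\delta)=\frac{T(\delta)/N}{(1-n(\delta)/N)^2}.$$
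For the clean coefficients we put
$$B(x)=\sum_i\min(v_i^2,x^2),\qquad U(x)=\{i:|v_i|>x\},\qquad m(x)=\#U(x).$$
We write $\boldsymbol\omega_I$ for $\boldsymbol\omega$ with the entries outside $I$ set to zero, and $\vee$ for the maximum. Scalar functions act on vectors entry by entry. Since thresholding moves a coefficient by at most $\delta$,
$$L(\delta)\ge\|(|\boldsymbol\omega|-\delta)_+\|^2. \tag{1}$$

### 2.2 Assumptions

**Assumption 1** *The noise has mean zero. For some $\tau$, every continuously differentiable convex $F:\mathbb R^N\to\mathbb R$ with $\|\nabla F\|\le1$ satisfies*
$$\operatorname{Var}F(\boldsymbol\varepsilon)\le\tau^2\,\mathrm E\|\nabla F(\boldsymbol\varepsilon)\|^2, \tag{2}$$
$$\mathrm E\big(F(\boldsymbol\varepsilon)-\mathrm EF(\boldsymbol\varepsilon)\big)^8\le\tau^8. \tag{3}$$

By smoothing, (3) extends to all convex 1-Lipschitz functions. Here are the main examples.

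1. *Log-concave noise.* Every log-concave vector satisfies (2), for all Lipschitz $F$, with $\tau^2=C\|\operatorname{Cov}\boldsymbol\varepsilon\|_{\rm op}$. This is the recent solution of the Kannan–Lovász–Simonovits conjecture [3, Theorem 1.1], which we use only for this example. It is classical for Gaussian vectors and for independent entries. Such an inequality gives exponential tails at scale $\tau$ for 1-Lipschitz functions [10], and so (3) holds with a larger $C$. For white noise, $\tau=C\sigma$.
2. *Bounded noise.* Independent entries in $[-s,s]$, with arbitrary and possibly discrete distributions, satisfy (2) and (3) with $\tau=Cs$. This follows from the convex Poincaré inequality and Talagrand's sub-Gaussian bound for convex Lipschitz functions [5, Chapters 3 and 7].
3. *Filters and sums.* A linear map multiplies $\tau$ by at most its operator norm. A sum of two independent vectors admits $\tau_1+\tau_2$, as one sees by conditioning on one of them.

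In particular, $\boldsymbol\omega$ satisfies Assumption 1 with the same $\tau$.

**Assumption 2** *The constant $a$ of the method satisfies $a\ge1600\,\tau/\sigma$, and the signal satisfies $B(a\sigma)\le N\sigma^2/4$.*

The second condition holds, for instance, if at most $N/(4a^2)$ coefficients are nonzero.

Our method is scale equivariant, and Assumption 1 survives an increase of $\tau$. In the proofs of Sections 3 to 6 we therefore choose units such that
$$\tau=1,\qquad a\sigma=b:=1600 .$$
Convex 1-Lipschitz functions of $\boldsymbol\omega$ then have variance at most one. Up to the end of Section 5, the letters $C,C_1,C_2$ denote absolute constants.

### 2.3 Why GCV is not enough

**Proposition 1** *Let the $\omega_i$ be independent, with a fixed centred distribution of variance $\sigma^2$. Suppose that $\mathrm E\exp(\lambda\omega_1^2)=\infty$ for some $\lambda<1/(2\sigma^2)$, and that $\boldsymbol v$ has $o(N)$ nonzero entries. Fix $\delta_{\min}\ge0$. Then there is a $c>0$ such that, with probability tending to one, every minimizer of GCV over $\delta\ge\delta_{\min}$ has $L(\delta)\ge cN$.*

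**Proof:** Put $g(u)=\mathrm E(\omega_1^2-u)_+$, so that $g'(u)=-\mathrm P(\omega_1^2>u)$ almost everywhere. If $g(u)\le2\sigma^2\mathrm P(\omega_1^2>u)$ for all large $u$, then $g(u)=O(e^{-u/2\sigma^2})$, against the hypothesis. Hence some $\delta_1>\delta_{\min}$ has $g(\delta_1^2)>2\sigma^2p$, with $p=\mathrm P(|\omega_1|>\delta_1)<1$. In probability,
$$GCV(\delta_1)\to\frac{\sigma^2-g(\delta_1^2)}{(1-p)^2}<\sigma^2 .$$
For $\delta\ge D$ we have $GCV(\delta)\ge T(D)/N\to\sigma^2-g(D^2)$. So the minimizers stay below a fixed $D$, and (1) completes the proof. $\square$

Laplace noise is an example. Yet for these signals a threshold that grows slowly with $N$ has expected error $o(N)$.

## 3 The noise that passes a threshold

### 3.1 One coefficient

We begin with a regularity property of the tails. Its connection with (2) goes back to Bobkov and Götze [4].

**Lemma 1** *Let $\xi$ be the distance from $\omega_i$ to a fixed closed interval containing $0$. For $s\ge2$,*
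$$\mathrm E(\xi-s)_+^2\le\frac2{s^2}\,\mathrm E\xi^2 .$$

**Proof:** Let $\alpha\ge0$ be the right end of the interval. Put $G=(\omega_i-\alpha-s)_+$ and $p=\mathrm P(G>0)\le1/4$. Apply (2) to smooth convex approximations of $G$ that vanish where $G$ does. This gives $\operatorname{Var}G\le p$. Since $(\mathrm EG)^2\le p\,\mathrm EG^2$,
$$\mathrm EG^2\le2p\le2s^{-2}\,\mathrm E(\omega_i-\alpha)_+^2 .$$
Add the same bound for the left end. $\square$

### 3.2 All coefficients and all thresholds

For $x\ge0$ we define the *overshoot* $\boldsymbol\xi_x$ by
$$\xi_{xi}=\operatorname{dist}\big(w_i,\ [\min(-x,v_i),\max(x,v_i)]\big).$$
Each entry is a distance as in Lemma 1 and is nonincreasing in $x$. At most $n(x)$ entries are nonzero. If $|v_i|\le x$, then $\xi_{xi}=(|w_i|-x)_+$.

**Lemma 2** *There is a random integer $M\ge1$, with $\mathrm EM^2\le C$, such that for all $x\ge0$*
$$\|\boldsymbol\xi_x\|^2\le225\,(n(x)\vee M), \tag{4}$$
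$$\|\boldsymbol\omega_{U(x)}\|^2\le4\,(m(x)\vee M). \tag{5}$$

**Proof:** Fix an integer $k\ge1$. By (3), a convex 1-Lipschitz function of $\boldsymbol\omega$ lies within $\sqrt k$ of its mean, except with probability at most $k^{-4}$. We claim that, except with probability at most $2k^{-4}$,
$$\|\boldsymbol\xi_x\|\le15\sqrt k\quad\text{for all $x$ with }n(x)\le k. \tag{6}$$

The function $\varphi(x)=(\mathrm E\|\boldsymbol\xi_x\|^2)^{1/2}$ is continuous and decreases to zero. If $\varphi(0)\le14\sqrt k$, the claim follows from $\|\boldsymbol\xi_x\|\le\|\boldsymbol\xi_0\|$. Otherwise choose $x_k$ with $\varphi(x_k)=14\sqrt k$, and consider
$$F_1=\|\boldsymbol\xi_{x_k}\|,\qquad F_2=\max_{\#I\le k}\|(\boldsymbol\xi_{x_k})_I\| .$$
Both are convex and 1-Lipschitz in $\boldsymbol\omega$. Since $\operatorname{Var}F_1\le1$, we have $13\sqrt k\le\mathrm EF_1\le14\sqrt k$. Further,
$$F_2\le3\sqrt k+\|(\boldsymbol\xi_{x_k}-3)_+\|,$$
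so Lemma 1 gives $\mathrm EF_2\le10\sqrt k$. Outside the exceptional event,
$$F_2\le11\sqrt k<12\sqrt k\le F_1\le15\sqrt k .$$
Thus $\boldsymbol\xi_{x_k}$ has more than $k$ nonzero entries, and $n(x_k)>k$. Any $x$ with $n(x)\le k$ exceeds $x_k$, which proves (6).

Let $I_k$ index the $k$ largest $|v_i|$, or all of them if $k>N$. Then $\|\boldsymbol\omega_{I_k}\|\le2\sqrt k$, except with probability at most $k^{-4}$. Let $M$ be the least positive integer such that this bound and (6) hold for every $k\ge M$. Then $\mathrm P(M>k)\le Ck^{-3}$. Taking $k=n(x)\vee M$ gives (4), and $k=m(x)\vee M$ gives (5). $\square$

### 3.3 Two consequences

If $|w_i|>x+30$, then $i\in U(x)$ or $\xi_{xi}>30$. By (4),
$$n(x+30)\le m(x)+\tfrac14(n(x)\vee M), \tag{7}$$
and by induction
$$n(x+30j)\le2m(x)+M+4^{-j}n(x),\qquad j=0,1,\dots \tag{8}$$

Secondly,
$$\|\boldsymbol\omega_{U(2x)}\|^2\le8\,(n(x)\vee M)\qquad\text{for }x\ge3. \tag{9}$$
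This follows directly from (5) if $m(2x)\le M$. Otherwise (5) shows that $|\omega_i|\le x$ for at least half of the indices in $U(2x)$. These have $|w_i|>x$. Hence $m(2x)\le2n(x)$, and (5) again gives (9).

## 4 The error function $L(\delta)$

The statements of this section hold for every realization that satisfies (4) and (5).

### 4.1 Lowering the threshold

**Lemma 3** *If $p\le q$, then $\sqrt{L(p)}\le\sqrt{L(q)}+15\sqrt{n(p)\vee M}$.*

**Proof:** By (4), it suffices to show that $|w_{pi}-v_i|\le|w_{qi}-v_i|+\xi_{pi}$. This is clear if $|w_i|\le p$. By symmetry let $w_i>p$, so that $0\le w_{qi}\le w_{pi}=w_i-p$.

- If $v_i\ge w_{pi}$, lowering the threshold does not increase the error.
- If $0\le v_i<w_{pi}$, the error at $p$ is $w_i-p-v_i\le\xi_{pi}$.
- If $v_i<0$, the error at $p$ is $\xi_{pi}+|v_i|$, and the error at $q$ is at least $|v_i|$. $\square$

### 4.2 Raising the threshold

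**Lemma 4** *Let $\delta\ge b$ and $\Lambda=L(\delta)+M$. Then*
$$B(\delta/2)\le C\Lambda,\qquad m(x)\le C\Lambda/x^2\quad(0<x\le\delta/2). \tag{10}$$
*For all $s\ge0$,*
$$L(\delta+s)\le L(\delta)+C\Big(\frac{\Lambda}{\delta^2}+M\Big)+2s\sqrt{\Lambda\,m(\delta/2)}+s^2m(\delta/2). \tag{11}$$
*Finally, for some $C_1\ge2$,*
$$n\big(\delta+2+30\lceil\log_2\delta\rceil\big)\le K:=C_1\Big(\frac\Lambda{\delta^2}+M\Big). \tag{12}$$

**Proof:** Let $J=\{i:|\omega_i|>\delta/2\}$. By (5), $\#(J\cap U(x))\le16(m(x)+M)/\delta^2$. Integrating against $2x\,\mathrm dx$ over $[0,\delta/2]$ gives
$$\sum_{i\in J}\min(v_i^2,\delta^2/4)\le\frac{16}{\delta^2}B(\delta/2)+4M. \tag{13}$$
Outside $J$, a coefficient set to zero has error $|v_i|$, and a survivor has error at least $\delta/2$. Hence $L(\delta)\ge(1-16/\delta^2)B(\delta/2)-4M$, which gives (10).

Now raise the threshold by $s$. On $U(\delta/2)$ each error changes by at most $s$. This accounts for the last two terms of (11). Any other coefficient that changes belongs to $J$. It moves towards zero, so its squared error grows by at most $v_i^2$. By (13) and (10), these increases sum to at most $C(\Lambda/\delta^2+M)$.

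If $|w_i|>\delta+2$, then $|v_i|>1$ or $|w_{\delta i}-v_i|>1$. Thus $n(\delta+2)\le m(1)+L(\delta)\le C\Lambda$. Together with (8) and (10), this gives (12). $\square$

## 5 A modified criterion

### 5.1 Definition

We first motivate the criterion informally. When few coefficients survive, GCV behaves like $T(\delta)+2\sigma^2n(\delta)$. The true error is $T(\delta)+2\langle\boldsymbol\omega,\boldsymbol w_\delta\rangle$, up to a term without $\delta$. A surviving noise coefficient should therefore be charged about $2\delta$ times its overshoot.

For Gaussian noise the overshoot is about $\sigma^2/\delta$, which explains GCV. Lemma 2 says that in general its average is at most of order $\tau$. We charge for this worst case. The excess matters little, because a large signal coefficient already has a squared bias of $\delta^2$.

We define
$$\beta=\inf\{x>0:\ T(x)\le Nx^2/a^2\},\qquad Q(\delta)=T(\delta)+\beta\,\delta\,n(\delta). \tag{14}$$
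Since $T(x)/x^2$ is continuous and decreases to zero, $T(\beta)=N\beta^2/a^2$. Thus $\beta/a$ is a version of Huber's scale estimate [11].

Let $\hat\delta$ be the smallest minimizer of $Q$ on $[\beta,\infty)$. It equals $\beta$ or one of the $|w_i|$, because $Q$ is right continuous and does not decrease between these values.

### 5.2 The scale $\beta$

**Lemma 5** *Let $\Omega$ be the event $b/4\le\beta\le4b$. Then $\mathrm P(\Omega^c)\le C/(N\sigma^2)$ and $\mathrm E[L(\hat\delta)1_{\Omega^c}]\le C$.*

**Proof:** Put $S=\sigma\sqrt N$. If $\beta\ge b$, Assumption 2 gives
$$\frac\beta bS=\sqrt{T(\beta)}\le\sqrt{B(\beta)}+\|\boldsymbol\omega\|\le\frac{\beta}{2b}S+\|\boldsymbol\omega\| .$$
So in all cases
$$\beta\le b\,\big(1\vee 2\|\boldsymbol\omega\|/S\big). \tag{15}$$
Since $\min(|\cdot|,b/4)$ is subadditive, we also have
$$\sqrt{T(b/4)}\ge\|\boldsymbol\omega\|-\|(|\boldsymbol\omega|-b/4)_+\|-S/2 .$$
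The first norm on the right satisfies $\mathrm E(\|\boldsymbol\omega\|-S)^2\le2\operatorname{Var}\|\boldsymbol\omega\|\le2$. The second has variance at most one and, by Lemma 1, mean at most $S/16$.

Except with probability $C/S^2$, the first norm therefore differs from $S$ by less than $S/8$, and the second is below $S/8$. Then $\sqrt{T(b/4)}>S/4$, so $\beta\ge b/4$, while (15) gives $\beta\le4b$.

Finally, $T(\hat\delta)\le Q(\beta)\le2T(\beta)$. With (15), this gives
$$\sqrt{L(\hat\delta)}\le\|\boldsymbol\omega\|+\sqrt{T(\hat\delta)}\le C\big(S+\big|\|\boldsymbol\omega\|-S\big|\big).$$
Square this and integrate over $\Omega^c$. $\square$

### 5.3 Properties of the minimizer

On $\Omega$ we have $\hat\delta\ge\beta\ge400$. We first show that the minimizer does not keep too many coefficients.

**Lemma 6** *On $\Omega$, $\ n(\hat\delta)\le M\vee2m(\hat\delta)$.*

**Proof:** Write $x=\hat\delta$. From $Q(x)\le Q(x+30)$ we get
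$$\beta x\,n(x)\le(60x+900)\,n(x)+\beta(x+30)\,n(x+30).$$
As $x\ge\beta\ge400$, this implies $n(x+30)\ge\frac34n(x)$. If $n(x)>M$, then (7) gives $n(x)\le2m(x)$. $\square$

**Lemma 7** *On $\Omega$, every $\delta_0\ge\beta$ satisfies*
$$L(\hat\delta)\le L(\delta_0)+C\Big(\delta_0\,n(\delta_0)+M+\sqrt{M\,L(\delta_0)}\Big).$$

**Proof:** Write $x=\hat\delta$, and let $p\le q$ be the numbers $x,\delta_0$ in increasing order. Put
$$d_i=(\min(|w_i|,q)-p)_+,\qquad z_i=\operatorname{sign}(w_i)\,\omega_i .$$
Expanding the squares gives
$$T(q)-T(p)=\sum_id_i(2p+d_i),\qquad L(q)-L(p)=T(q)-T(p)-2\sum_iz_id_i . \tag{16}$$
There are three cases.

**1.** $x\ge\delta_0$. Minimality gives $T(q)-T(p)\le\beta\delta_0n(\delta_0)$. If $d_i>0$ and $z_i<0$, then $|v_i|>p+|z_i|$, so $|z_i|<p$ unless $i\in U(2p)$. On $U(2p)$ we use $-2z_id_i\le d_i^2+\omega_i^2$. For every $i$, then,
$$-2z_id_i\le d_i(2p+d_i)+\omega_i^2\,1_{i\in U(2p)} .$$
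By (16) and (9),
$$L(x)-L(\delta_0)\le2\beta\delta_0n(\delta_0)+8(n(\delta_0)\vee M).$$

**2.** $x<\delta_0$ and $n(x)\le M$. The claim follows from Lemma 3.

**3.** $x<\delta_0$ and $n(x)>M$. Minimality gives $T(q)-T(p)\ge\beta xn(x)-\beta\delta_0n(\delta_0)$. We use this for one half of $T(q)-T(p)$ in (16), and the lower bound $\sum_i d_i^2$ for the other half:
$$L(x)-L(\delta_0)\le\sum_ig_i-\frac\beta2xn(x)+\frac\beta2\delta_0n(\delta_0),\qquad g_i=2z_id_i-\frac{d_i^2}2 .$$
Always $g_i\le2(z_i)_+^2$. By (9), the indices in $U(2x)$ contribute at most $16n(x)$.

Consider another index with $d_i>0$, and put $\theta_i=\operatorname{sign}(w_i)v_i\in[-2x,2x]$. If $\theta_i>x$, then $(z_i)_+=\xi_{xi}$. If $\theta_i\le x$, then $d_i\le|w_i|-x=\xi_{xi}$ and $z_i=|w_i|-\theta_i\le\xi_{xi}+3x$. Either way,
$$g_i\le2\xi_{xi}^2+6x\,\xi_{xi}.$$
By (4) and the Cauchy–Schwarz inequality, $\sum_i\xi_{xi}\le15n(x)$. Hence
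$$\sum_ig_i\le(466+90x)\,n(x)\le\frac\beta2xn(x),$$
and $L(x)-L(\delta_0)\le\beta\delta_0n(\delta_0)/2$. $\square$

### 5.4 Comparison with an arbitrary threshold

We remain on $\Omega$. Take any $\delta\ge b$, and let $\Lambda$ and $K$ be as in Lemma 4. We shall prove
$$L(\hat\delta)\le L(\delta)+C\Delta,\qquad \Delta=\frac{\log\delta}{\delta}\Lambda+M\sqrt\Lambda . \tag{17}$$

Let $\delta_0$ be the smallest $x\ge\beta$ with $n(x)\le K$. By (12), and since $\beta\le4b$,
$$\delta_0\le\delta+C\log\delta .$$
Apply (10) and (11) if $\delta_0\ge\delta$, and Lemma 3 if $\delta_0<\delta$. In both cases,
$$L(\delta_0)\le L(\delta)+C\Big(\frac{\log\delta}\delta\Lambda+\sqrt{M\Lambda}\Big)\le C\Lambda . \tag{18}$$
We distinguish two cases, using a sufficiently large constant $C_2$.

**1.** $\delta_0\le C_2\sqrt\Lambda$. Since also $\delta_0\le C\delta$, we have $\delta_0n(\delta_0)\le\delta_0K\le C\Delta$. Lemma 7 and (18) give (17).

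**2.** $\delta_0>C_2\sqrt\Lambda$. Then $\delta/\sqrt\Lambda$ is large, and (10) forces $m(\delta/2)=0$. Therefore
$$V:=\max_i|v_i|\le\sqrt{B(\delta/2)}\le C\sqrt\Lambda .$$

Suppose that $n(\hat\delta)>M$. Lemma 6 gives $m(\hat\delta)>0$, so that $\beta\le\hat\delta<V$. It also gives $n(V)\le n(\hat\delta)\le2m(1)\le C\Lambda$. Since $m(V)=0$, inequality (8) shows that
$$n(V+C\log2\Lambda)\le2M\le K .$$
Hence $\delta_0\le V+C\log2\Lambda\le C\sqrt\Lambda$, with a constant that does not depend on $C_2$. For large $C_2$ this is a contradiction.

So $n(\hat\delta)\le M$. If $\hat\delta\le\delta$, Lemma 3 gives (17). If $\hat\delta>\delta$, it follows from (11), because $m(\delta/2)=0$.

### 5.5 Conclusion

Substituting $\Lambda=L(\delta)+M$ in (17) and taking square roots, we find on $\Omega$:
$$\sqrt{L(\hat\delta)}\le\Big(1+C\frac{\log\delta}\delta\Big)\sqrt{L(\delta)}+CM .$$
Define $Z$ by $bZ=CM+1_{\Omega^c}\,L(\hat\delta)^{1/2}$. Lemmas 2 and 5 bound its second moment. In the original units, the result is:

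**Theorem 1** *Under Assumptions 1 and 2 there is a random variable $Z$, with $\mathrm EZ^2\le C$, such that almost surely, for all $\delta\ge a\sigma$,*
$$\sqrt{L(\hat\delta)}\le\Big(1+C\,\frac{\log2t}{t}\Big)\sqrt{L(\delta)}+a\sigma Z,\qquad t=\frac{\delta}{a\sigma}. \tag{19}$$
*The constant $C$ is absolute.*

## 6 Asymptotic behaviour

We now let $N\to\infty$ with $a$ fixed. The signal, the noise and the transform may all change with $N$. The factor in (19) tends to one if the good thresholds tend to infinity. To ensure this, we require:

**Assumption 3** *For every $x>0$, $\ \liminf_N\frac1N\sum_i\mathrm P(|\omega_i|>x\sigma)>0$.*

When $\tau/\sigma$ is bounded, this holds for all Gaussian noise, since a fixed fraction of the coefficients have variance at least $\sigma^2/2$.

It also holds for independent white noise satisfying Assumption 1, even bounded noise, under a periodized Haar or Daubechies transform. Indeed, the $j$-th finest level has $2^{-j}N$ rows of $W$, with entries $O(2^{-j/2})$. For a large fixed $j$, the Berry–Esseen theorem makes these coefficients as nearly Gaussian as we wish.

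### 6.1 Soft thresholding

**Theorem 2** *Let Assumptions 1 and 3 hold, with a fixed $a\ge1600\,\tau/\sigma$. Suppose that $B(\sigma)=o(N\sigma^2)$ and $\mathrm E\min_\delta L(\delta)/\sigma^2\to\infty$. Then*
$$\frac{\mathrm EL(\hat\delta)}{\mathrm E\min_{\delta\ge0}L(\delta)}\to1 .$$

**Proof:** For fixed $x>0$, both $B(x)$ and $m(x)$ are $o(N)$. In particular, Assumption 2 holds for large $N$.

Let $\delta^*$ be the smallest minimizer of $L$, and fix $D\ge b$. Put $F=\|(|\boldsymbol\omega|-D)_+\|$. Assumption 3 and $\operatorname{Var}F\le1$ give $\mathrm EF\ge c\sqrt N$ for some $c>0$. For $D'>D$ we have
$$\sqrt{L(D')}\le G:=\sqrt{B(D')}+\|\boldsymbol\omega_{U(D'/2)}\|+\|(|\boldsymbol\omega|-D'/2)_+\| .$$
By Lemma 1 we can fix $D'$ so that $\mathrm EG\le c\sqrt N/2$ for large $N$.

If $\delta^*\le D$, then (1) implies $F\le G$. By (3), this has probability $O(N^{-4})$. Since $\mathrm EG^4=O(N^2)$, it follows that $\mathrm E[G^21_{\delta^*\le D}]\to0$.

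Apply (19) with $\delta=\delta^*$ if $\delta^*>D$, and with $\delta=D'$ otherwise. Minkowski's inequality gives
$$\sqrt{\mathrm EL(\hat\delta)}\le\Big(1+C\frac{\log D}D\Big)\sqrt{\mathrm EL(\delta^*)}+O(1).$$
Since $D$ is arbitrary, the theorem follows. $\square$

### 6.2 Other shrinking functions

For $\gamma>0$, consider the rule $u\mapsto u-\psi_x(u)$, where
$$\psi_x(u)=\operatorname{sign}(u)\min\big(|u|,\ x^{1+\gamma}/|u|^\gamma\big).$$
This is the adaptive lasso [17], and $\gamma=1$ gives the non-negative garrote [9]. Its error is $L_\gamma(x)=\|\boldsymbol\omega-\psi_x(\boldsymbol w)\|^2$. Very large coefficients are almost unbiased, so this error can be of smaller order than that of every soft threshold. Nevertheless, the single threshold
$$\tilde\delta=\hat\delta+\sqrt{\beta\hat\delta}$$
serves each of these rules.

**Theorem 3** *Let Assumptions 1 and 3 hold, with a fixed $a\ge1600\,\tau/\sigma$, and let $\min_i\mathrm E\omega_i^2/\sigma^2$ stay bounded away from zero. Fix $\gamma>0$. Let $\delta=\delta_N$ be any deterministic thresholds whose risk $r=\mathrm EL_\gamma(\delta)$ satisfies $r/\sigma^2\to\infty$ and $r=o(N\sigma^2)$. Then*
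$$L_\gamma(\tilde\delta)\le(1+o_{\rm P}(1))\,r .$$

**Proof:** Constants may now depend on all fixed quantities. Put $B_\gamma(x)=\|\psi_x(\boldsymbol v)\|^2$, with $\psi_\infty(u)=u$. This function is continuous and nondecreasing. We use three facts:
$$B_\gamma(\lambda x)\le\lambda^{2+2\gamma}B_\gamma(x)\qquad(\lambda\ge1), \tag{20}$$
$$(|u|-x)_+\le|u-\psi_x(u)|\le(1+\gamma)(|u|-x)_+, \tag{21}$$
$$|\psi_x(v+\omega)-\psi_x(v)|\le C\,\frac{|\omega|\,|\psi_x(v)|+\omega^2}{|v|}\qquad(v\ne0). \tag{22}$$
The first two follow directly from the definition. For $|\omega|\le|v|/2$, the third holds because $\log|\psi_x(u)|$ is Lipschitz in $\log|u|$. For larger $|\omega|$, it holds because $\psi_x$ is Lipschitz. Both Lipschitz constants are at most $1\vee\gamma$.

**1. The risk at $\delta$.** Inequality (1) also holds for $L_\gamma$. Assumption 3 and $r=o(N)$ therefore force $\delta\to\infty$.

A coefficient with $|v_i|\le\delta/2$ has risk at least $(1-4/\delta^2)v_i^2$. By (22) and the lower bound on the variances, any other coefficient has risk at least $(1-C/\delta)(\mathrm E\omega_i^2+\psi_\delta(v_i)^2)$. Thus
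$$B_\gamma(\delta)+\mathrm E\|\boldsymbol\omega_{U(\delta/2)}\|^2\le(1+o(1))\,r. \tag{23}$$
It follows that $B(b)$ and $m(1)$ are $O(r)$. Hence Assumption 2 holds for large $N$, and $\mathrm P(\Omega)\to1$.

**2. A lower bound for $\tilde\delta$.** By Lemma 6 and (4), there is a $C_3$ such that $\|\boldsymbol\xi_{\hat\delta}\|^2\le C_3r$ with probability tending to one. For fixed $x\ge1$,
$$\mathrm E\|\boldsymbol\xi_x\|^2\ge\sum_i\mathrm P(|\omega_i|>x+2)-m(1),$$
which is of order $N$. So there are deterministic $\delta_-\to\infty$ with $\mathrm E\|\boldsymbol\xi_{\delta_-}\|^2=4C_3r$.

The norm $\|\boldsymbol\xi_{\delta_-}\|$ has variance at most one. With probability tending to one it therefore exceeds $\|\boldsymbol\xi_{\hat\delta}\|$. Then $\hat\delta>\delta_-$, and on $\Omega$
$$\tilde\delta\ge\delta_-+\sqrt{\delta_-}. \tag{24}$$

**3. An upper bound for $\tilde\delta$.** Fix $\eta>0$, and let
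$$\delta_+=\sup\{x:B_\gamma(x)\le B_\gamma(\delta)+\eta r\}.$$
We claim that $\mathrm P(\tilde\delta\le\delta_+)\to1$, and may suppose $\delta_+<\infty$.

By (20) and (23), there is a fixed $c\in(0,1)$ such that $p=(1+c)\delta$ and $q=\delta_+/(1+c)$ satisfy $B_\gamma(q)-B_\gamma(p)\ge\eta r/2$. In particular, $q>p$ and $U(p)$ is not empty. Put
$$H=\sum_{i\in U(p)}\min(v_i^2,q^2).$$
Then $H\ge\eta r/2$ and $H\ge\delta^2(1\vee m(2\delta))$. Moreover,
$$m(\delta)\le m(2\delta)+4^\gamma B_\gamma(\delta)/\delta^2=O(H/\delta^2).$$

By (21), $n(\delta+2)\le m(1)+L_\gamma(\delta)=O_{\rm P}(r)$. For $\delta_0=\delta+2+30\lceil\log_2\delta\rceil$, inequality (8) now gives $n(\delta_0)=O_{\rm P}(H/\delta^2)$. So
$$Q(\delta_0)=T(\delta_0)+o_{\rm P}(H).$$

For large $N$ we have $\delta_0\le(1+c/4)\delta$. Each $i\in U(p)$ with $|\omega_i|\le c\delta/4$ then contributes at least $(c/4)^2\min(v_i^2,q^2)$ to $T(q)-T(\delta_0)$. By Chebyshev's inequality, the part of $H$ due to the other indices has expectation $O(H/\delta^2)$.

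With probability tending to one, therefore, $T(q)>Q(\delta_0)$ and $\delta_0\ge\beta$. This implies $\hat\delta<q$. Since $q\to\infty$, the claim follows.

**4. The error at $\tilde\delta$.** Suppose that (24) holds and $\tilde\delta\le\delta_+$.

Outside $U(\delta_-)$ we have $\psi_{\tilde\delta}(v_i)=v_i$. By (21), the error there differs from $-v_i$ by at most $(1+\gamma)(\xi_{\delta_-i}-\sqrt{\delta_-})_+$. By Lemma 1, these bounds have expected sum of squares $o(r)$.

On $U(\delta_-)$, by (22), the error differs from $\omega_i-\psi_{\tilde\delta}(v_i)$ by at most
$$C\big(|\omega_i||\psi_{\delta_+}(v_i)|+\omega_i^2\big)/\delta_- .$$
These bounds also have expected sum of squares $o(r)$.

Finally, $U(\delta_-)\setminus U(\delta_+)$ has at most $B_\gamma(\delta_+)/\delta_-^2=o(r)$ elements. Altogether,
$$\sqrt{L_\gamma(\tilde\delta)}=\|\boldsymbol\omega_{U(\delta_+)}-\psi_{\tilde\delta}(\boldsymbol v)\|+o_{\rm P}(\sqrt r).$$
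On $U(\delta_+)$, the vector $\psi_{\tilde\delta}(\boldsymbol v)$ is the deterministic vector $\psi_{\delta_+}(\boldsymbol v)$ times a scalar in $[0,1]$. So the cross term in the squared norm is $O_{\rm P}(\sqrt r)$. By (3) and (23),
$$L_\gamma(\tilde\delta)\le\|\boldsymbol\omega_{U(\delta/2)}\|^2+B_\gamma(\delta)+\eta r+o_{\rm P}(r)\le(1+\eta)r+o_{\rm P}(r).$$
Since $\eta$ is arbitrary, the proof is complete. $\square$

## 7 What cannot be improved

If $\boldsymbol v=0$, a large threshold has error zero. A method that competes with all large thresholds must therefore suppress pure noise. We show that this requirement alone has a price. Hiding a sparse signal in the noise distribution is a known device for lower bounds; see for instance [6]. Here we do so without leaving the log-concave distributions.

Let $L_{\rm hard}(x)$ be the error of the rule $u\mapsto u\,1_{|u|>x}$.

**Theorem 4** *Let $\hat{\boldsymbol v}$ be any sequence of estimators such that $\|\hat{\boldsymbol v}\|^2/N\to0$ in probability when $\boldsymbol v=0$ and the $\omega_i$ are independent with density $e^{-|u|}/2$.*

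*For every sufficiently large $\ell$ there are a symmetric log-concave distribution, with variance between 1 and 2, and signals with at most $3e^{-\ell}N$ nonzero coefficients, for which the following holds. If the $\omega_i$ are independent with this distribution, then with probability tending to one*
$$\|\hat{\boldsymbol v}-\boldsymbol v\|^2\ge\Big(1+\frac{\log\ell}\ell\Big)\mathrm EL(\ell-\log\ell)
\qquad\text{and}\qquad
\|\hat{\boldsymbol v}-\boldsymbol v\|^2\ge\frac32\,\mathrm EL_{\rm hard}(\ell).$$
*Both expectations are of order $N$.*

**Proof:** Write a standard exponential variable as $X=\ell G+Y$, with $G=\lfloor X/\ell\rfloor$. Then $G$ is geometric, $Y$ has density proportional to $e^{-u}$ on $[0,\ell)$, and the two are independent. From two independent copies, form
$$\theta=\ell(G_1-G_2),\qquad\omega=Y_1-Y_2 .$$
These variables are independent, and $\theta+\omega$ has the Laplace density. The distribution of $\omega$ is symmetric and log-concave, with $|\omega|<\ell$. Its variance is below 2 and tends to 2 as $\ell\to\infty$. Further,
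$$\pi:=\mathrm P(\theta\ne0)=\frac{2e^{-\ell}}{1+e^{-\ell}},\qquad\mathrm E\theta^2\ge\pi\ell^2 .$$

Consider soft thresholding at $\delta=\ell-\log\ell$. Its risk at $\theta=0$ is at most $2\mathrm E(X-\delta)_+^2=4\ell e^{-\ell}$. Elsewhere it is at most $(\delta+\sqrt2)^2$. So its average risk is at most
$$\pi\big[(\delta+\sqrt2)^2+4\ell\big]=\pi\ell^2\Big(1-\frac{2\log\ell}\ell+O(1/\ell)\Big). \tag{25}$$

Hard thresholding at $\ell$ makes no error if $\theta=0$. It keeps the coefficient with probability $1/2$ if $|\theta|=\ell$, and always if $|\theta|\ge2\ell$. Its average risk is at most
$$\pi(\ell^2/2+2). \tag{26}$$
Both average risks are positive.

Now draw the $v_i$ independently as copies of $\theta$. The data are then distributed as pure Laplace noise, so $\|\hat{\boldsymbol v}\|^2/N\to0$ in probability. By Fubini's theorem and the law of large numbers, we can fix a sequence of signals with two properties. First, this convergence still holds. Second, the fraction of nonzero entries, $\|\boldsymbol v\|^2/N$, and the two risks per coefficient converge to their averages.

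Along this sequence, $\|\hat{\boldsymbol v}-\boldsymbol v\|^2/N\to\mathrm E\theta^2\ge\pi\ell^2$ in probability. Comparison with (25) and (26) completes the proof. $\square$

In these examples $\tau/\sigma$ is bounded, Assumption 2 holds for a fixed $a$ and large $\ell$, and $t$ is of order $\ell$. Hence no estimator satisfies (19) with a factor $1+o(\log t/t)$. Letting $\ell$ grow slowly with $N$ shows that no estimator satisfies the analogue of Theorem 3 for hard thresholding.

The same argument shows that moment bounds cannot replace Assumption 1. Take standard Gaussian $\omega$, and let $\theta=\pm\ell$ with total probability $e^{-\ell}$, and $\theta=0$ otherwise. Then $\mathrm E\exp(|\theta+\omega|/2)$ is bounded in $\ell$. A method that suppresses pure noise distributed as $\theta+\omega$ has error $\ell^2e^{-\ell}$ per coefficient in the limit. The soft threshold $\sqrt{2\ell}$ has risk $O(\ell e^{-\ell})$, so the ratio is unbounded.

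## 8 Computational aspects

The algorithm has five steps.

1. Transform the data and sort the $|w_i|$.
2. Form the cumulative sums of their squares.
3. Find $\beta$. Between consecutive $|w_i|$, the equation $T(x)=Nx^2/a^2$ is linear in $x^2$.
4. Evaluate $Q$ at $\beta$ and at each larger $|w_i|$, and select the smallest minimizer.
5. Shrink the coefficients and transform back.

Apart from the transforms and one sort, the work is linear in $N$. The minimization is exact, so the computed threshold is the one to which the theorems apply.

## 9 Discussion

The residual sum of squares and the number of survivors are the two ingredients of GCV. Under Assumptions 1 to 3 they suffice to choose a nearly optimal threshold for a sparse signal, although the noise distribution and its dependence are unknown. Theorems 3 and 4 answer the closing question of [13] for an important family of procedures. The garrote and the adaptive lasso can be tuned optimally over this class of noise, and hard thresholding cannot.

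The method also allows one threshold per resolution level. Compute $\beta$ from all coefficients, and minimize $Q$ on each level separately. Lemmas 1 to 4, 6 and 7 apply to any fixed subset of the coefficients. So does the last step of Lemma 5, since the value of $Q(\beta)$ on a subset is at most $2T(\beta)$. Inequality (19) therefore holds on each level, however few coefficients it has. The comparison is still restricted to thresholds of at least $a\sigma$.

Some limitations remain. The method needs an upper bound on $\tau/\sigma$, although an absolute constant suffices for white log-concave noise. The number 1600 comes from crude estimates, and we have not investigated which $a$ works well for data sets of ordinary size. The factor in (19) approaches one slowly, which Theorem 4 shows to be unavoidable. Noise with polynomial tails and redundant transforms are outside the asymptotic theory given here.
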